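# The Exact Value of State Geometry in Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo planners choose an action by sampling the future of the current state. When the states carry a meaningful distance, a planner can also let one state stand in for its neighbors. We determine how much this can save in discounted Markov decision processes with arbitrary stochastic transitions. Let $p$ be the minimax exponent of planning without a distance. On every bounded metric space, the best error attainable by expanding $N$ states is essentially $N^{-1/p}$ times the radius needed to cover the space with $N$ balls. In dimension $d$, accuracy $\epsilon$ therefore takes $\epsilon^{-pd/(p+d)+o(1)}$ expanded states and $\epsilon^{-p(d+2)/(p+d)+o(1)}$ simulator calls. One planner attains both bounds, and no planner improves on either. The lower bound condenses the hardest planning problems into a nearly linear number of states, without requiring us to know what those problems are. We also show that planners that compare only sibling states, as abstraction refining does, gain nothing in the worst-case exponent.

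## 1 Introduction

An agent with a simulator has two classical ways to act in a large stochastic environment. It can search forward from its current state, at a cost independent of the size of the state space [12]. Or it can discretize the state space and solve the smaller problem, at a cost governed by the dimension [8]. The first approach ignores geometry, and the second ignores that only one decision is needed.

Sokota, Ho, Ahmad and Kolter [20] proposed combining the two. Their method, abstraction refining, discards a sampled state when a nearby sibling is already in the search tree. They proved consistency for policy evaluation in finite problems, and found experimentally that a good distance makes search more efficient. This raises a basic question. Given a good distance, how much can any planner save, and how must it use the distance to do so?

In this work, we answer the question in the minimax sense. The table gives the exponent of $1/\epsilon$ in the cost of planning to accuracy $\epsilon$ on $[0,1]^d$ when the optimal value function is Lipschitz.

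| Method | Expanded states | Simulator calls |
|---|---|---|
| Best search without geometry | $p$ | $p$ |
| Discretization | $d$ | $d+2$ |
| Best search comparing only siblings (Theorem 3) | $p$ | $p$ |
| Best planner of any kind (Corollary 1) | $\dfrac{pd}{p+d}$ | $\dfrac{p(d+2)}{p+d}$ |

Exact exponents were recently obtained for deterministic transitions and for two special stochastic classes [6]. For general transitions, the known bounds matched only up to a constant factor in the exponent [5, 6].

Our contributions are threefold. First, we turn any search algorithm into a geometric planner whose error is the product of the search error and the discretization error. Second, and mainly, we prove that this product is optimal on every metric space, for both measures of cost. No formula for $p$ is known, so the proof cannot start from an explicit hard instance. It instead extracts one from the definition of $p$ and compresses it until it fits in the given space. Third, we show that the gain requires sharing information between branches of the tree.

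## 2 Background

We fix a number of actions $K\ge2$ and a discount $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. A Markov decision process (MDP) is accessed through a simulator. A *call* at $(s,a)$ returns a fresh reward $R\in[0,1]$ and successor $S'\sim P(\cdot\mid s,a)$. The optimal values satisfy
$$Q^*(s,a)=\mathbb E[R+\gamma V^*(S')],\qquad V^*(s)=\max_aQ^*(s,a).$$
We write $Pf(s,a)=\mathbb E f(S')$. Constants may depend on $K$, $\gamma$ and a slack $\eta>0$, but never on the state space.

### 2.1 Search Without Geometry

A *blind planner* sees states only as anonymous tokens. It starts with a token for the root $s_0$. Each call names a token and an action, and returns a reward and a new token.

Let $B(\epsilon)$ be the least number of calls with which a blind planner can estimate $V^*(s_0)$ within $\epsilon$, with probability at least $2/3$, in every MDP. The *search exponent* is
$$p=\limsup_{\epsilon\to0}\frac{\log B(\epsilon)}{\log(1/\epsilon)}.$$
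Estimating the bias of a coin shows that $p\ge2$. Hiding a reward in a tree shows that $p\ge\log K/\log(1/\gamma)$ [12]. Multilevel sampling [4, 5] shows that $p<\infty$; Lemma 0 in the appendix gives the short argument for our model.

### 2.2 Search With Geometry

Let $(\mathcal S,\rho)$ be a complete separable metric space of diameter at most one. Its *covering radius* $r(N)$ is the infimum of the $\delta$ for which $N$ closed balls of radius $\delta$ cover $\mathcal S$. An MDP on $\mathcal S$ is *compatible* if
$$|V^*(s)-V^*(s')|\le\rho(s,s')\quad\text{for all }s,s'.$$
Apart from measurability, nothing is assumed about its transitions.

A *planner* knows $(\mathcal S,\rho)$ and $s_0$, and may call the simulator adaptively at any state. A *node*, or expanded state, is a state at which it makes at least one call. A successor that is sampled and then discarded costs a call but not a node. Budgets on nodes and calls must hold on every run.

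The planner returns a number $\hat v$ and an action $\hat a$. It is *$\epsilon$-accurate* if, for every compatible MDP and root, with probability at least $2/3$,
$$|\hat v-V^*(s_0)|\le\epsilon\qquad\text{and}\qquad Q^*(s_0,\hat a)\ge V^*(s_0)-\epsilon.$$

## 3 Residual Search

The planner first solves a coarse abstraction and then searches for the error of that solution. This error is, up to a negligible term, the value function of another MDP with small rewards, to which any blind planner can be applied.

Fix landmarks whose balls of radius $\delta$ cover $\mathcal S$, and let $\pi(s)$ be the landmark nearest to $s$, with ties broken in a fixed order. Put $\Delta=3H\delta$.

**Algorithm 1** Residual Search

1. Make $m$ calls $(R_i,S_i)$ at each landmark $s$ and action $a$. Compute the fixed point $\hat f$ of
$$(\hat Tf)(s)=\max_a\frac1m\sum_i\big[R_i+\gamma f(\pi(S_i))\big],$$
and set $\phi=\hat f\circ\pi$.
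2. Define the *residual MDP*, which has the original transitions. To sample its reward at $(s,a)$, make $m$ fresh calls there and clip
$$Y=\frac1m\sum_i\big[R_i+\gamma\phi(S_i)\big]-\phi(s)$$
to $[-4\Delta,4\Delta]$. Let $\tilde V$ be its optimal value function.
3. For each root action $a$, estimate $\mathbb E[R+\gamma\phi(S')]$ by averaging, and estimate $\gamma P\tilde V(s_0,a)$ with a blind planner. Return the largest sum and its action.

### 3.1 Accuracy

**Theorem 1.** *For every $\eta\in(0,1/p)$ there is a $C$ such that the following holds for $N\ge C$. If $\lfloor N/2\rfloor$ balls of radius $\delta\in(0,1]$ cover $\mathcal S$, then residual search is $C\delta N^{-1/p+\eta}$-accurate using at most $N$ nodes and at most $CN\delta^{-2}\log(N/\delta)$ calls.*

*Proof.* Take $m=\lceil C'\delta^{-2}\log(N/\delta)\rceil$ with $C'$ large. Replacing $S_i$ by $\pi(S_i)$ changes $V^*$ by at most $\delta$. By Hoeffding's inequality, with probability at least $0.99$ we have $|\hat TV^*-V^*|\le2\delta$ at every landmark. Since $\hat T$ is a $\gamma$-contraction, $|\hat f-V^*|\le2H\delta$ there. Thus $u=V^*-\phi$ satisfies $\|u\|_\infty\le\Delta$. Fix such a $\phi$.

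Let $y(s,a)=\mathbb EY$, and let $\tilde y(s,a)$ be the mean after clipping. Then
$$y(s,a)+\gamma Pu(s,a)=Q^*(s,a)-\phi(s)\le u(s),$$
with equality for optimal $a$. Hence $y\le2\Delta$ always, and $y\ge-2\Delta$ for optimal $a$. Also $|Y|\le H$, and $|Y-y|>\Delta$ has probability at most $\tau=2e^{-18m\delta^2}$. There are two cases.

- If $y\ge-3\Delta$, clipping occurs with probability at most $\tau$, so $|\tilde y-y|\le\tau H$.
- If $y<-3\Delta$, then $\tilde y\le-2\Delta+6\tau\Delta$, so $\tilde y+\gamma Pu\le u(s)+6\tau\Delta$.

The residual Bellman operator therefore moves $u$ by at most $18\tau H$. By contraction, $\|\tilde V-u\|_\infty\le18\tau H^2\le\delta/N$.

Now put $\epsilon'=N^{-1/p+\eta}$ and use the identity
$$Q^*(s_0,a)=\mathbb E[R+\gamma\phi(S')]+\gamma Pu(s_0,a).$$
The first term can be estimated within $\delta\epsilon'$ from $O((\delta\epsilon')^{-2})$ calls at $s_0$. This is $O(N\delta^{-2})$ because $p\ge2$.

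The second term is within $\delta/N$ of $\gamma P\tilde V(s_0,a)$. This is the value of an extra state of the residual MDP that pays zero and moves according to $P(\cdot\mid s_0,a)$. After an affine rescaling of the rewards, a blind planner estimates it within $8\Delta\epsilon'$ using $B(\epsilon')\le N^{1-p\eta+o(1)}$ residual calls.

Medians of $O(\log K)$ repetitions make all the estimates succeed together with probability at least $0.9$. Each residual call uses one node and $m+1$ original calls, which gives both budgets. □

### 3.2 Runtime Analysis

Beyond running the blind planner, residual search performs one nearest neighbor lookup per call and value iteration on the landmarks. Step 1 does not depend on the root, so it can be shared across decisions. The calls that make up one residual reward can be made in parallel.

## 4 Lower Bounds

A space with covering radius $\delta=r(M)$ has room for an arbitrary $M$-state MDP whose rewards vary on the scale $\delta$. To match Theorem 1, we need MDPs that have little more than $N$ states and yet are as hard for $N$ queries as MDPs of any size. We construct these first.

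### 4.1 Small Hard Instances

A *circuit* is a finite acyclic graph of inputs and gates, together with a sink of value zero. Each gate $v$ computes
$$W(v)=\max_{a\le K}\Big[c(v,a)+\gamma\sum_{v'}P(v'\mid v,a)W(v')\Big]$$
for fixed constants $c(v,a)$ and probability vectors $P(\cdot\mid v,a)$. Unspecified mass goes to the sink, and unspecified actions duplicate a specified one.

A vertex carries a bit $b$ at *amplitude* $\lambda$ if its value is $\lambda b$. A bit is carried in *dual rail* if its complement is also carried. Rescaling the constants lets a circuit operate at any input amplitude. A single gate can lower an amplitude $\lambda$ to any value in $(0,\gamma\lambda]$.

For two vertices $v,v'$ carrying bits at amplitude $\lambda$, the gates
$$\max\{\tfrac\gamma2W(v),\tfrac\gamma2W(v')\}\qquad\text{and}\qquad\max\{0,\tfrac\gamma2(W(v)+W(v')-\lambda)\}$$
carry their OR and their AND at amplitude $\gamma\lambda/2$. So the parity of $2^j$ dual-rail bits can be computed in dual rail, with the amplitude multiplied by $(\gamma/2)^{2j}$.

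Finally, two distributions on bit strings are *$(q,\beta)$-close* if, for every algorithm making at most $q$ adaptive bit queries, its two transcript distributions are within total variation distance $\beta$.

**Proposition 1.** *For every $\eta>0$ there is a $C_0\ge1$ such that the following holds for all $N\ge2$. There are a circuit, a random string $z$ and a uniform bit $b$ such that:*

1. *Given $z$ in dual rail at amplitude one, the circuit outputs $Gb$, for a fixed $G\in[N^{-1/p-\eta}/C_0,\,1]$.*
2. *No algorithm making at most $N$ queries to $z$ guesses $b$ with probability above $11/20$.*
3. *The circuit has at most $C_0N\log N$ vertices, each with at most $C_0$ successors. Its constants lie in $[-C_0,C_0]$. For each $z$, its vertices take at most $C_0\log N$ distinct values.*

*Proof.* Take the distributions $\mu_0,\mu_1$ on $\{0,1\}^n$, the decoder, and the numbers $q,g$ from Lemma 2. Take $M=O(N)$ and $\Gamma$ from Lemma 3. Put
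$$g_1=(\gamma/2)^6g,\qquad L=\lceil\log(10N)/\log(q/2)\rceil.$$
Draw independent uniform keys $y^0,\dots,y^L\in\{0,1\}^M$. For $\ell\ge1$, form $x^\ell\in\{0,1\}^{nM}$ by encoding each bit $y^\ell_i$ as an independent sample from $\mu_{y^\ell_i}$. Mask each encoding with the preceding key, working modulo two:
$$m^\ell=x^\ell\oplus\Gamma y^{\ell-1},\qquad z=(y^0,m^1,\dots,m^L),\qquad b=y^L_1.$$

The circuit recovers the keys in order. Suppose it carries $y^{\ell-1}$ in dual rail at amplitude $g_1^{\ell-1}$. Lower $m^\ell$ to this amplitude. Each bit of $x^\ell$ is the parity of one bit of $m^\ell$ and seven bits of $y^{\ell-1}$. Computing these parities and applying $M$ decoders gives $y^\ell$ in dual rail at amplitude $g_1^\ell$. Thus $G=g_1^L\ge g_1(10N)^{-1/p-\eta}$, proving (1).

Each of the $L=O(\log N)$ layers consists of $O(M)$ copies of a fixed finite list of circuits, scaled to that layer. Each of these has a bounded number of possible inputs. This proves (3).

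For (2), let $\mathcal A_0$ make at most $N$ queries to $z$. We construct algorithms $\mathcal A_\ell$ with access to $(y^\ell,m^{\ell+1},\dots,m^L)$ such that:

- $\mathcal A_\ell$ makes at most $N$ queries;
- its output has the same joint law with $b$ as the output of $\mathcal A_0$;
- it makes at most $(2/q)^\ell N$ queries to $y^\ell$ in expectation.

Suppose $\mathcal A_{\ell-1}$ is given. The key $y^{\ell-1}$ is independent of $(x^\ell,m^{\ell+1},\dots,m^L,b)$. So Lemma 3 simulates access to $(y^{\ell-1},m^\ell)$ exactly, making no more queries to $x^\ell$ than are made to $y^{\ell-1}$.

Answer those queries with the responders of Lemma 1, one for each bit of $y^\ell$. This is again exact. Each look at $y^\ell$ is triggered by a query to $x^\ell$, so the total number of queries does not grow. The pair $\mu_0,\mu_1$ is $(q,1/q)$-close, so the expected number of looks is at most $2/q$ times the expected number of queries to $x^\ell$. This defines $\mathcal A_\ell$.

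The algorithm $\mathcal A_L$ queries $y^L$ with probability at most $(2/q)^LN\le1/10$. Until it does, its run is independent of $b$. It is therefore correct with probability at most $1/2+1/20$. □

The three lemmas used here are proved in the appendix.

**Lemma 1.** *Let $\mu_0,\mu_1$ be $(q,\beta)$-close, where $q>0$ and $0<\beta<1$. There is a randomized responder that, given access to a bit $b$, answers adaptive queries exactly as a string drawn from $\mu_b$ would. At its first query it tosses a private coin, becoming transparent with probability $\beta$ and opaque otherwise. It never looks at $b$ before its first query. If opaque, it looks only upon receiving more than $q$ queries.*

*Consequently, if an algorithm makes $Q$ queries in total to independent responders and addresses $J$ of them, the expected number that look is at most $\beta\,\mathbb EJ+\mathbb EQ/q$.*

**Lemma 2.** *For every $\eta>0$ there are $n$, $q>2$, $g\in(0,1]$, a $(q,1/q)$-close pair $\mu_0,\mu_1$ on $\{0,1\}^n$, and a decoder circuit with the following property. Given any string in the support of $\mu_b$ at amplitude one, the decoder outputs $b$ in dual rail at amplitude $g$, and*
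$$(\gamma/2)^6g\ge(q/2)^{-1/p-\eta}.$$

**Lemma 3.** *For all $n,N\ge1$ there are $M=O(nN)$ and a binary $nM\times M$ matrix $\Gamma$, with seven ones per row, with the following property. Let $x\in\{0,1\}^{nM}$ be arbitrary and let $y\in\{0,1\}^M$ be uniform. Any $N$ adaptive queries to $(y,\,x\oplus\Gamma y)$ can be simulated exactly by a procedure with query access to $x$. It queries no more bits of $x$ than the number of bits of $y$ requested.*

### 4.2 Optimality of Residual Search

The *bisimulation metric* [10] is the least solution of
$$\rho_B(s,s')=\max_a\Big[|\bar R(s,a)-\bar R(s',a)|+\gamma\,\mathcal W_{\rho_B}\big(P(\cdot\mid s,a),P(\cdot\mid s',a)\big)\Big],$$
where $\bar R$ is the mean reward and $\mathcal W$ is the Wasserstein distance. The condition $\rho\ge\rho_B$ is stronger than compatibility.

**Theorem 2.** *For every $\eta>0$ there is a $C$ such that the following holds for every $\mathcal S$ and $N\ge2$. Suppose that $\delta=r(\lceil CN\log N\rceil)$ is positive. If a planner uses at most $N$ nodes, or uses at most $N/(C\delta^2\log^2N)$ calls, then it is not $\delta N^{-1/p-\eta}/C$-accurate.*

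*This remains true if the transitions are known in advance, $\rho\ge\rho_B$ is guaranteed, and only one of the two outputs has to be accurate.*

*Proof.* **A finite MDP.** Read the circuit of Proposition 1 as an MDP with signed rewards $c(v,a)$. An input pays its bit and moves to the sink, which pays zero forever. Add a root whose first action pays zero and moves to the output gate. Its other actions pay $\gamma G/2$ and move to the sink.

Write $V_z,Q_z$ for the optimal values of this MDP. The root has value $\gamma G(1+b)/2$, and its first action is optimal exactly when $b=1$, with gap $\gamma G/2$ in either case. Only the rewards of the inputs depend on $z$.

**Embedding.** Fewer than $\lceil CN\log N\rceil$ balls of radius $\delta/2$ cannot cover $\mathcal S$. For large $C$ we can therefore greedily place the states $v$ at points of $\mathcal S$ that are more than $\delta/2$ apart. Identify each state with its point, and put
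$$w_v(s)=\big(1-4\rho(s,v)/\delta\big)_+,\qquad\kappa=\frac{\delta}{16HC_0}.$$
At each $s$, at most one $w_v(s)$ is positive. Hence $\sum_v|w_v(s)-w_v(s')|\le8\rho(s,s')/\delta$.

Let the reward at $(s,a)$ be Bernoulli with mean $\frac12+\kappa\sum_vw_v(s)c(v,a)$. Independently, draw the successor from $P(\cdot\mid v,a)$ with probability $w_v(s)$, and otherwise move to the sink. Substitution in the Bellman equation gives
$$Q^*(s,a)=H/2+\kappa\sum_vw_v(s)Q_z(v,a).$$
Since $|Q_z|\le HC_0$, this MDP is compatible.

All mean rewards lie within $\kappa C_0$ of $1/2$, so $\rho_B\le2\kappa C_0H$ everywhere. The transition laws at $s$ and $s'$ differ in total variation by at most $\sum_v|w_v(s)-w_v(s')|$. Therefore
$$\rho_B(s,s')\le\kappa C_0(1+2\gamma H)\,\frac{8\rho(s,s')}{\delta}\le\rho(s,s').$$

Now suppose that either output of a planner has accuracy better than $\kappa\gamma G/4$. That output determines $b$ with probability at least $2/3$. We show that this is impossible under each budget, which proves the theorem by Proposition 1(1).

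**Nodes.** The law of all calls at a given state depends on at most one bit of $z$. A planner with $N$ nodes can therefore be simulated with $N$ queries to $z$, however many calls it makes. This contradicts Proposition 1(2).

**Calls.** Suppose the planner makes at most $T$ calls. Give each input $v$, holding the bit $z_v$, a string of $T$ independent tosses of a coin with mean $\frac12+\kappa z_v$. To simulate a reward at a state with $w_v(s)>0$, use the next toss with probability $w_v(s)$, and use a fair coin otherwise. Nothing else in the MDP depends on $z$.

The divergence between the two possible coins is at most $4\kappa^2$ per toss. By Pinsker's inequality, the two laws of a toss string are $(q_0,\beta)$-close for
$$\beta=\frac1{40C_0\log N},\qquad q_0=\frac{\beta^2}{2\kappa^2}.$$
Supply the tosses through responders. There are at most $C_0N\log N$ inputs, so by Lemma 1 the expected number of queries to $z$ is at most $N/40+T/q_0$. Under the stated call budget, with $C$ large, this is at most $N/20$.

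Stop the simulation if it needs more than $N$ queries. By Markov's inequality, it still finds $b$ with probability at least $2/3-1/20>11/20$. This again contradicts Proposition 1(2). □

Theorems 1 and 2 together give the exponents.

**Corollary 1.** *Suppose $r(N)=N^{-1/d+o(1)}$ for some $d>0$, as holds for $[0,1]^d$. Then the least numbers of nodes and of calls needed for $\epsilon$-accuracy are, respectively,*
$$\epsilon^{-\frac{pd}{p+d}+o(1)}\qquad\text{and}\qquad\epsilon^{-\frac{p(d+2)}{p+d}+o(1)}.$$
*Residual search attains both at once.*

*Proof.* In both theorems we can take $\delta=N^{-1/d+o(1)}$. The error is then $N^{-1/d-1/p\pm\eta+o(1)}$ and the call budget is $N^{1+2/d+o(1)}$. Solve for $N$ and let $\eta\to0$. □

The node exponent is always strictly below both $p$ and $d$. The call exponent is always strictly below $d+2$. It is strictly below $p$ whenever $p>2$, in particular when $K\gamma^2>1$.

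### 4.3 Comparing Only Siblings

A *sibling planner* works with tokens, as a blind planner does. It is also told the distance between any two successors drawn from the same token and action. Its nodes are the tokens at which it calls the simulator.

Progressive widening [9] and abstraction refining [20] are sibling planners when they evaluate leaves by constants or uniformly random rollouts, with rollout states counted as nodes. This holds for every schedule of widths or radii.

**Theorem 3.** *On $[0,1]^d$ with the maximum norm, for every $d\ge1$, the least number of nodes that an $\epsilon$-accurate sibling planner needs is $\epsilon^{-p+o(1)}$. The same holds for calls.*

*Proof.* A blind planner applied to each root action gives the upper bound.

For the lower bound, take the finite MDP from the proof of Theorem 2. Each pair $(v,a)$ has at most $J=O(1)$ successors, which we list in a fixed order. Call the list of their values $V_z$ the *pattern* of $(v,a)$. By Proposition 1(3), there are at most $I=(\log N)^{O(1)}$ patterns, where the bound $I$ does not depend on $z$. Number the patterns from $0$ to $I-1$, and put $\theta=1/(IJ+1)$.

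Place the root at $0$ on one edge of the cube. Give the pairs $(v,a)$ distinct offsets $t_{v,a}\in[0,\theta/2]$. If $(v,a)$ has pattern number $i$, place a copy of its $j$th successor on the same edge at
$$\theta(iJ+j)+t_{v,a},\qquad 1\le j\le J.$$
Under action $a$, every copy of $v$ moves to these points with the original probabilities. It pays $\frac12+\kappa c(v,a)$, where now $\kappa=\theta/(4HC_0)$.

A copy of $v$ has value $H/2+\kappa V_z(v)$. Points with different values are at least $\theta/2$ apart, and values differ by at most $\theta/2$. These values thus extend to a 1-Lipschitz function $F:[0,1]^d\to[0,H]$. Make every other point $s$ absorbing with reward $F(s)/H$. The resulting MDP is compatible.

The distance between the $j$th and $j'$th successors of any pair is $\theta|j-j'|$, whatever $z$ is. So a sibling planner with $N$ nodes can be simulated with $N$ queries to $z$. By Proposition 1, its accuracy is no better than $\kappa\gamma G/4\ge N^{-1/p-\eta-o(1)}$. Every node costs a call, so the bound also applies to calls. □

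On the unit interval, then, the best planner needs fewer than $1/\epsilon$ nodes for small $\epsilon$, whatever $K$ and $\gamma$ are. The exponent of the best sibling planner grows without bound as $\gamma\to1$.

## 5 Closing Discussion

**On the Distance Function** Sokota et al. suggested bisimulation metrics as a principled source of distances. Theorem 1 needs only that the distance control $V^*$. Theorem 2 shows that controlling the whole bisimulation metric does not improve the worst-case rate.

The theorems also quantify unimportant stochasticity. Suppose a state consists of one of $M$ core states together with arbitrary noise of diameter $\sigma$. Once $N\ge2M$, the error is at most $\sigma N^{-1/p+o(1)}$, regardless of the dimension of the noise.

**Limitations** We do not compute $p$. Our results show that it is the only quantity in these exponents that does not come from the geometry. The constants deteriorate as $\eta\to0$.

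Residual search calls the simulator at landmarks that it may not have reached from the root. We leave open whether the same rate is possible without such access. Theorem 3 does not cover planners supplied with a pretrained value function, which can itself share information between branches.

**Related Work** The closest work is Belomestny's. For known Lipschitz rewards and Wasserstein non-expansive transitions, he determined the call exponent up to a constant factor [5, 6]. He also found exact exponents for three subclasses [6]. In the Lipschitz case, with $p_0=\log K/\log(1/\gamma)$ and $p_1=\max\{2,p_0\}$, they are:

- $2$, for transitions with a common modulus of continuity in total variation;
- $p_0d/(p_0+d)$, for deterministic transitions;
- $p_1(d+2)/(p_1+d)$, for one moving atom of mass up to one plus a smooth remainder.

His algorithms already combine a coarse table with look-ahead, and his last two formulas have the shape of ours. Our results establish this shape for arbitrary transitions, with the true search exponent, and on every metric space. Theorem 1 applies to his whole class after rescaling. Theorem 2 does not, because its transitions can expand distances.

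The product form goes back to Bakhvalov's rate $N^{-1/2-1/d}$ for randomized integration [2]. Leluc et al. attain that rate on metric spaces with nearest neighbor control variates [15]. Corollary 1 is its counterpart for optimal control. The residual MDP is a clipped form of potential-based shaping [17], and is related to variance-reduced value iteration [19].

The lower bound borrows tools from complexity theory and cryptography. Lemma 1 is a case of the coupling theorem for random systems [14, 16]. Lemma 2 uses a theorem of Bassilakis et al. [3], obtained independently by Ben-David and Blais [7]. It also uses the idea of inserting a parity to make query lower bounds compose [1]. Reusing variables through parities on an expander is Razborov's hardness condensation [18], and Lemma 3 is close to the robust generators of Ishai et al. [11], which grew out of work on probing security [13]. Our contribution is to carry out such a condensation with Bellman backups while losing nothing in the exponent.

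**Summarizing Remarks** A good distance multiplies the error of search by the resolution of the best abstraction of the same size. In the worst case it can do essentially no more. A planner obtains this gain by sharing one abstraction across the whole tree and searching for the error that the abstraction leaves behind.

## A Appendix

### A.1 Proofs

**Lemma 0.** *The exponent $p$ is finite.*

*Proof.* Put $\theta=(1+\gamma)/2$, $m=\lceil128KH^2\rceil$ and $Y_0=0$. Define an estimator $Y_k(s)$ as follows. For each action, add the average of $m^k$ rewards to
$$\gamma\sum_{j=1}^{k-1}\Big(\text{average of }m^{k-j}\text{ independent copies of }Y_j(S')-Y_{j-1}(S')\Big).$$
Then maximize over actions and clip to $[0,H]$.

Suppose each $Y_j$ with $j<k$ has root mean square error at most $H\theta^j$ at every state. By telescoping, each action estimate has bias at most $\gamma H\theta^{k-1}$. Its variance is at most
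$$\sum_{j=0}^{k-1}4H^2\theta^{2j-2}m^{j-k}\le32H^2\theta^{2k-2}/m.$$
The error of $Y_k$ is therefore at most $H\theta^{k-1}(\gamma+\sqrt{32K/m})\le H\theta^k$.

The costs satisfy $T_k\le K\sum_{j<k}m^{k-j}(1+2T_j)$, so $T_k\le(6Km)^k$ by induction. Hence $p\le\log(6Km)/\log(1/\theta)$. □

**Proof of Lemma 1.** Repeated queries receive their earlier answers, so assume that queries are distinct. Let $k$ be the smaller of $\lfloor q\rfloor$ and the string length. For a partial assignment $\alpha$, let $\mu_b(\alpha)$ be the probability of agreeing with it. Define
$$w(\alpha)=\begin{cases}\min\{\mu_0(\alpha),\mu_1(\alpha)\},&|\alpha|=k,\\[2pt] \min_{i\notin\alpha}\big[w(\alpha,x_i{=}0)+w(\alpha,x_i{=}1)\big],&|\alpha|<k.\end{cases}$$
Backward induction gives $w\le\mu_b$ for both $b$. Moreover, $w(\emptyset)$ is the least overlap of the two transcript laws over all decision trees of depth $k$. Thus $w(\emptyset)\ge1-\beta$.

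For its first $k$ queries, an opaque responder answers query $i$ with the bit $c$ with probability proportional to $w(\alpha,x_i{=}c)$. This rule does not involve $b$. For a history $h$ of queries and answers, let $\sigma(h)$ be the product of these probabilities. Each factor is at most $w(\alpha,x_i{=}c)/w(\alpha)$, so
$$(1-\beta)\sigma(h)\le w(h)\le\mu_b(h).$$

It follows that $\nu_b(h)=\mu_b(h)-(1-\beta)\sigma(h)$ is nonnegative. It equals $\beta$ on the empty history, and it is additive over the two answers to any next query. A transparent responder looks at $b$ and answers with the conditional probabilities defined by $\nu_b$. The mixture of the two responders gives each history exactly the weight $\mu_b(h)$. After $k$ queries, both answer from $\mu_b$ conditioned on the history.

For the last claim, each coin is independent of the past when it is tossed. So the expected number of transparent responders addressed is $\beta\,\mathbb EJ$. At most $Q/q$ responders receive more than $q$ queries. □

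**Proof of Lemma 2.** Let $\mathsf R(f)$ denote the randomized query complexity of a partial Boolean function $f$, with error $1/3$. We use the following result.

> **Theorem** (Bassilakis et al. [3, Theorem 1]). There is an absolute constant $c>0$ such that every nonconstant partial Boolean function $f$ has distributions $\mathcal D_b$ on $f^{-1}(b)$, $b\in\{0,1\}$, with the following property. For every $k$, deciding with error at most $1/3$ whether an input was drawn from $\mathcal D_0^k$ or $\mathcal D_1^k$, under equal priors, takes at least $c\,\mathsf R(f)$ queries.

A test with advantage above $1/8$ can be amplified by a constant number of repetitions on fresh samples. After decreasing $c$, the pair $\mathcal D_0^k,\mathcal D_1^k$ is therefore $(c\,\mathsf R(f),1/8)$-close for every $k$.

Throughout, $\epsilon\to0$ along a sequence on which $B(2\epsilon)=\epsilon^{-p+o(1)}$.

*Step 1: a hard function computed by a circuit.* Consider the sparse sampling tree [12] of depth $D$ and width $m$. Each vertex $v$ of depth less than $D$ has a bit $x_{vaj}$ and a child $v_{aj}$, for every action $a$ and $j\le m$. Set $U=0$ at depth $D$, and elsewhere set
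$$U(v)=\max_a\frac1m\sum_j\big[x_{vaj}+\gamma U(v_{aj})\big].$$
Write $U(x)\in[0,H]$ for the value at the root.

In any MDP, fill the tree by simulator calls, rounding each reward $R$ to a Bernoulli bit of mean $R$. Let $e_t$ be the worst-case value of $\mathbb E|U-V^*|$ at depth $t$. Each action averages $m$ independent terms in $[0,H]$ whose mean is within $\gamma e_{t+1}$ of $Q^*$. Hence $e_t\le\gamma e_{t+1}+KH/\sqrt m$, and
$$e_0\le\gamma^DH+KH^2/\sqrt m\le\epsilon/10$$
for $D=O(\log(1/\epsilon))$ and large $m$. A blind planner can generate this tree lazily, revealing any requested bit with at most $D$ calls.

Define $f_\lambda(x)=0$ if $U(x)\le\lambda$, and $f_\lambda(x)=1$ if $U(x)\ge\lambda+\epsilon$. Let $f$ maximize $\mathsf R(f_\lambda)$ among these finitely many partial functions.

Suppose $U(x)\in[l,h]$, and test $f_\lambda$ at $\lambda=(l+h-\epsilon)/2$. Unless the test errs on an input in its domain, the answer $0$ implies $U(x)<\lambda+\epsilon$ and the answer $1$ implies $U(x)>\lambda$. The interval thus shrinks to length $(h-l+\epsilon)/2$. So $O(\log(1/\epsilon))$ tests, each a majority of $O(\log(1/\epsilon))$ runs, locate $U(x)$ within $\epsilon$ with probability at least $0.9$. Together with Markov's inequality for $|U(x)-V^*(s_0)|$, this gives
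$$B(2\epsilon)\le O(\log^3(1/\epsilon))\,\mathsf R(f),\qquad\text{so}\qquad\mathsf R(f)\ge\epsilon^{-p+o(1)}.$$

To compute $U$ by a circuit, consider a vertex with $k$ levels remaining. Under action $a$, give weight $1/(km)$ to each input $x_{vaj}$ and weight $(k-1)/(km)$ to each child $v_{aj}$. Use zero constants. Induction gives $W(v)=\gamma U(v)/k$. The output is $\gamma U(x)/D$, so only a logarithmic factor of amplitude is lost.

*Step 2: exactly two output values.* Take $\mathcal D_0,\mathcal D_1$ for $f$, and choose $q=\epsilon^{-p+o(1)}$ with $q\le c\,\mathsf R(f)$. For a large integer $k$, fix a list of $k$ strings in $f^{-1}(b)$ whose empirical distribution approximates $\mathcal D_b$. Let $\nu_b$ be the law of this list in uniformly random order.

An algorithm with $q$ queries touches at most $q$ strings, and these are samples without replacement from the list. As $k\to\infty$, their joint law converges to that of independent samples from $\mathcal D_b$. For large $k$, the pair $\nu_0,\nu_1$ is therefore $(q,1/4)$-close.

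Apply the circuit of Step 1 to each string and average the outputs with one gate. The average does not depend on the order, so it is constant on the support of each $\nu_b$. The two constants differ by some $g_0$ with $\gamma^2\epsilon/D\le g_0\le1$. Subtracting the smaller one at the averaging gate makes the output exactly $g_0b$.

*Step 3: hiding the bit.* Let $t$ be the least power of two with $2^t\ge q$. To sample $\mu_b$, draw uniform bits $b_1,\dots,b_t$ conditioned on having parity $b$. For each $i$, draw one string from $\nu_{b_i}$ and an independent string from $\nu_{1-b_i}$.

Step 2 recovers each $b_i$ in dual rail. Taking their parity gives $b$ in dual rail at amplitude
$$g=g_0(\gamma/2)^{2\log_2t}\ge\epsilon^{1+o(1)}.$$

To check closeness, supply the $2t$ strings through the responders of Lemma 1. For each $i$, both of its responders are opaque with probability $9/16$, independently. So with probability at least $1-2^{-t}$, some $b_i$ has two opaque responders. Given any such outcome of the coins, a $q$-query transcript depends only on private randomness and the other $t-1$ bits, whose law does not depend on $b$. Thus $\mu_0,\mu_1$ are $(q,1/q)$-close.

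Finally, $q=\epsilon^{-p+o(1)}$ and $g\ge\epsilon^{1+o(1)}$. The required inequality holds once $\epsilon$ is small enough, and we fix such an $\epsilon$. □

**Proof of Lemma 3.** *The matrix.* Let $M$ be the least multiple of seven with $M\ge10^5n(N+1)$. Split the columns into seven equal groups. Let each row choose one column from each group, uniformly and independently. Write $\Gamma(J)$ for the columns used by a set $J$ of rows.

Fix $J$ with $|J|=j\le N+1$. If $|\Gamma(J)|<5j$, then at least $2j$ of the $7j$ choices repeat an earlier choice. Each does so with conditional probability at most $7j/M$. A union bound over $J$ gives a failure probability of at most
$$\sum_{j=1}^{N+1}\Big(\frac{enM}j\Big)^j2^{7j}\Big(\frac{7j}M\Big)^{2j}\le\sum_{j\ge1}4^{-j}<1.$$
So we can fix $\Gamma$ such that
$$|\Gamma(J)|\ge5|J|\qquad\text{whenever }|J|\le N+1.\tag{1}$$
For such $J$, at least $2|\Gamma(J)|-7|J|\ge3|J|$ columns are used by exactly one row of $J$.

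*The closure.* The simulator keeps a set $F$ of columns and a set $E$ of rows, both initially empty. When $y_i$ is requested, it adds $i$ to $F$. Then, while some row outside $E$ has at least three columns in $F$, it adds that row to $E$ and all of the row's columns to $F$.

After $k\le N$ requests to $y$, we have $|F|\le k+4|E|$ throughout this process. While $|E|\le N+1$, inequality (1) gives $5|E|\le|F|$, and so $|E|\le k$. Rows are added one at a time, so $|E|$ never reaches $N+1$, and $|E|\le k$ always holds.

Once the process stops, the following property holds:

> $(*)$ Any $N$ or fewer rows outside $E$ are linearly independent over $\mathbb F_2$ when restricted to the columns outside $F$.

Indeed, a nonempty set $J$ of these rows has at least $3|J|$ columns used exactly once. At most $2|J|$ of those columns lie in $F$. So the rows of $J$ do not sum to zero outside $F$.

*The simulation.* Write $m=x\oplus\Gamma y$. The simulator queries $x_e$ exactly for the rows $e\in E$, which gives the claimed count. It also stores values for $y$ on $F$. In the real experiment, given $y$ on $F$ and the bits of $m$ revealed so far, $y$ is uniform on the affine space that these values define. The simulator follows the resulting conditional laws.

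- On a request for $m_e$ with $e\in E$, it computes the answer from $x_e$ and the stored values.
- On a new request for $m_e$ with $e\notin E$, it returns a uniform bit. This is the correct law by $(*)$, applied to $e$ and the previously requested rows outside $E$.
- On a request for $y_i$, it first updates $F$ and $E$. It then samples the new coordinates of $y$ on $F$ uniformly, subject to $(\Gamma y)_e=m_e\oplus x_e$ for all previously requested rows $e\in E$, and returns $y_i$. By $(*)$, every assignment satisfying these equations has the same positive number of extensions satisfying the requested rows outside $E$. So this is again the correct law.

By induction on the queries, the simulation is exact. □
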